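# The Critical Dimension for Linear Hypothesis Testing in Stratified Tobit Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jacobson and Zou (2025) showed that linear hypotheses in a Tobit model can be tested with the power predicted by the Fisher information when the number of active coefficients is somewhat below $n^{1/3}$. We ask how far any test can extend this range. We study Gaussian Tobit models with $N$ equally sized strata, one intercept per stratum, a fixed number of common coefficients, and bounded predictors and parameters. Let $N^*=n(\log\log n/\log n)^{1/3}$. If $N\to\infty$ and $N$ is below a small multiple of $N^*$, we construct a test that has the Fisher power. If $N$ is above a large multiple of $N^*$, no uniformly valid test has a larger maximin local power than is available in a model with two free parameters per stratum. This second bound is attained whenever the stratum size diverges, and in a two-arm trial it is strictly smaller for all but isolated null values. The threshold arises because, in a stratum of size $T$, the efficient score can be approximated with bias $\exp(-cT^3\log T)$, and in general the order of this exponent cannot be improved.

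*Key words and phrases:* censoring, Hermite–Padé approximation, hypothesis testing, incidental parameters, minimax lower bound.

## 1. Introduction

Left-censored responses are often collected in many small groups. In a multi-centre HIV trial, for example, viral load is recorded only above a detection limit, and each clinic or matched set has its own baseline level. A Tobit model (Tobin, 1958) for $N$ strata of size $T$ then has $N$ nuisance intercepts and only $n=NT$ observations.

Building on Shi et al. (2019), Jacobson and Zou (2025) developed Wald, score and likelihood ratio tests of linear hypotheses in high-dimensional Tobit models. Ham, Yu and Jacobson (2026) treated streaming data. The local power of the Jacobson–Zou tests is a noncentral chi-square probability determined by the Fisher information, which we call the *Fisher power*. Their theory requires $(s+m)^3\log(s+m)=o(n)$, where $m$ counts the unpenalized coefficients and $s$ the nonzero penalized ones. Without censoring, the $F$ test of a fixed number of constraints has the Fisher power as soon as the residual degrees of freedom diverge. One might therefore expect some Tobit test to have it whenever $s+m=o(n)$. We show that this is false, and for stratified designs we find the exact order at which it fails.

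Most earlier work on such designs is in the panel data literature. In general nonlinear models, maximum likelihood needs $T\gg N$, and a first-order bias correction needs $T\gg N^{1/3}$ (Sartori, 2003; Hahn and Newey, 2004). Corrections of any fixed order leave a bias that is polynomial in $1/T$ (Waterman and Lindsay, 1996; Dhaene and Jochmans, 2015; Bonhomme, Jochmans and Weidner, 2024). Dhaene and Weidner (2023) studied an approximate form of functional differencing (Bonhomme, 2012). For average effects, Beyhum et al. (2026) obtained a bias that is exponentially small in $T$, which becomes negligible when $T$ is of order $\log N$. For the Tobit model, Honoré (1992, 2024) found moment conditions that are exactly free of the intercepts. These give root-$N$ inference for fixed $T$, but they do not tell us when the Fisher power is attainable.

The critical stratum size turns out to be much smaller than $\log N$. It is of order

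$$\tau_n=\left(\frac{\log n}{\log\log n}\right)^{1/3}.$$

Under the conditions of Section 2, the Fisher power is attainable when $T\ge C_0\tau_n$. When $T\le c_0\tau_n$, every test must behave as if each stratum had a second free parameter governing its censoring probability, as in the hurdle model of Cragg (1971). This happens although the Gaussian Tobit model is correct and known to be correct.

Our upper bound uses Hermite's interpolation formula for exponentials, in the contour-integral form associated with Mahler (1932). It also uses sample splitting (Schick, 1986) and Le Cam's discretized one-step estimator. Our lower bound uses the duality between biased estimation and least favourable priors (Lepski, Nemirovski and Spokoiny, 1999; Polyanskiy and Wu, 2019), together with the maximum principle. Complex analysis was used for a similar purpose by Polyanskiy, Suresh and Wu (2017). To our knowledge, the bias exponent $T^3\log T$ and the resulting threshold are new.

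Section 2 gives the setup. Section 3 determines how small the bias of an efficient estimating function can be. Section 4 presents the tests and the lower bound, Section 5 treats a two-arm trial, and Section 6 concludes. Proofs and supporting lemmas are in Sections S.1 and S.2.

## 2. Testing Setup

We observe

$$y_{ij}=\max(y_{ij}^*,0),\qquad y_{ij}^*=a_i+x_{ij}'\beta+\sigma\varepsilon_{ij},\qquad i\le N,\quad j\le T,$$

where the $\varepsilon_{ij}$ are independent standard normal variables and the $x_{ij}\in\mathbb R^d$ are fixed. Both $\theta=(\beta',\sigma)'$ and $\boldsymbol a=(a_1,\dots,a_N)$ are unknown. We test

$$\mathrm H_0:\mathbf C\beta=\boldsymbol t,$$

where $\mathbf C$ is a fixed $r\times d$ matrix of rank $r$. Put $\widetilde{\mathbf C}=[\mathbf C\ \ 0]$. Throughout, $d$ is fixed, $N\to\infty$, and $T\ge2$ may depend on $N$. For a constant $B\ge2$ we assume the following.

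**(B1)** $\|x_{ij}\|\le B$, and $\lambda_{\min}\{n^{-1}\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)'\}\ge1/B$, where $\bar x_i$ is the stratum mean.

**(B2)** $(\theta,\boldsymbol a)\in\Omega(B)=\{\|\beta\|\le B,\ B^{-1}\le\sigma\le B,\ \max_i|a_i|\le B\}$.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable or vector. The positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on $B$ and $d$. For a level $\alpha\in(0,1)$, let

$$\Pi(\nu)=P\{\chi^2(r,\nu)>\chi^2_\alpha(r)\},$$

where $\chi^2(r,\nu)$ has noncentrality $\nu$ and $\chi^2_\alpha(r)$ is the upper-$\alpha$ quantile of the central distribution.

## 3. Stratified Tobit Regression

### 3.1 Tobit and hurdle likelihoods

Let $\mu_{ij}=a_i+x_{ij}'\beta$. Consider the law with density $\lambda\sigma^{-1}\phi\{(y-\mu_{ij})/\sigma\}$ on $y>0$ and mass $1-\lambda\Phi(\mu_{ij}/\sigma)$ at zero. This is a hurdle model, and $\lambda=1$ gives the Tobit model. Our data always have $\lambda=1$.

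Let $\ell^\theta_{ij}$, $\ell^a_{ij}$ and $\ell^\lambda_{ij}$ be the scores for $\theta$, $a_i$ and $\lambda$ at $\lambda=1$. In particular,

$$\ell_{ij}^\lambda=1-\frac{1(y_{ij}=0)}{\Phi(-\mu_{ij}/\sigma)}.\tag{3.1}$$

Write $\ell_i^\theta,\ell_i^a,\ell_i^\lambda$ for their sums over $j$. Let $S_i^F$ be the residual of $\ell_i^\theta$ after $L^2$ projection on $\ell_i^a$. Let $S_i^H$ be its residual after projection on both $\ell_i^a$ and $\ell_i^\lambda$. For $e\in\{F,H\}$, define

$$I_e=\frac1n\sum_{i=1}^N\mathrm E(S_i^eS_i^{e\prime}),\qquad \Psi_e=\widetilde{\mathbf C}I_e^{-1}\widetilde{\mathbf C}'.$$

Thus $\Psi_F$ is the Fisher variance bound for $\mathbf C\beta$. The matrix $\Psi_H\succeq\Psi_F$ is the corresponding bound when each stratum has its own unknown $\lambda$. At an alternative $\mathbf C\beta=\boldsymbol t+\boldsymbol h_n$, the Fisher power is $\Pi(n\boldsymbol h_n'\Psi_F^{-1}\boldsymbol h_n)$.

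### 3.2 Nearly unbiased estimating functions

The scores $S_i^e$ depend on the unknown $a_i$. Any replacement must have a very small mean, since its bias accumulates over $N$ strata.

**Theorem 1.** *Suppose that* (B1) *and* (B2) *hold.*

(a) *For large $T$ and $e\in\{F,H\}$, there are functions $\psi_i^e(\theta)$ of $\theta$ and the data in stratum $i$, not involving $a_i$, such that*

$$\|\psi_i^e(\theta)-S_i^e\|_4=o(T^{1/2}),\qquad \|\mathrm E\psi_i^F(\theta)\|\le e^{-cT^3\log T},\qquad \mathrm E\psi_i^H(\theta)=0$$

*as $T\to\infty$, uniformly in $i$, the design and $\Omega(B)$.*

(b) *Let $\psi$ be a real statistic of stratum $i$ such that $\mathrm E\psi^2\le1$ and $|\mathrm E(\psi\ell_i^\lambda)|\ge1$ at $(\theta,a_i)$. Then*

$$\sup_{|a-a_i|\le1}|\mathrm E_{\theta,a}\psi|\ge e^{-CT^3\log T}.$$

Suppose that the correlation between $\ell_i^\lambda$ and some linear combination of $S_i^F$ stays away from zero, as it does in Section 5. Since $\|\ell_i^\lambda\|_2\asymp T^{1/2}$, part (b) then applies, after normalization, to any statistic within $o(T^{1/2})$ of that combination. The exponent in part (a) therefore has the optimal order.

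## 4. Tobit Tests with Many Strata

### 4.1 Test statistics

Let $\tilde\theta$ be the explicit root-$n$ consistent estimator of Lemma 6, rounded to the grid $n^{-1/2}\mathbb Z^{d+1}$. Take the functions $\psi_i^e$ from Theorem 1, with $2B$ in place of $B$. Define

$$\hat I_e=\frac1n\sum_i\psi_i^e(\tilde\theta)\psi_i^e(\tilde\theta)',\qquad \hat\theta_e=\tilde\theta+\hat I_e^{-1}\frac1n\sum_i\psi_i^e(\tilde\theta),$$

$$\mathcal T_e=n(\widetilde{\mathbf C}\hat\theta_e-\boldsymbol t)'(\widetilde{\mathbf C}\hat I_e^{-1}\widetilde{\mathbf C}')^{-1}(\widetilde{\mathbf C}\hat\theta_e-\boldsymbol t).$$

We reject $\mathrm H_0$ when $\mathcal T_e>\chi_\alpha^2(r)$. If any of these quantities is undefined, we set $\mathcal T_e=0$.

### 4.2 Approximate distributions

**Theorem 2.** *There is a constant $C_0=C_0(B,d)$ with the following property. Suppose that* (B1) *holds and that either*

- *$e=F$ and $T\ge C_0\tau_n$, or*
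- *$e=H$ and $T\to\infty$.*

*Then along every sequence in $\Omega(B)$ with $\boldsymbol h_n=\mathbf C\beta-\boldsymbol t=O(n^{-1/2})$,*

$$\sup_x\left|P(\mathcal T_e\le x)-P\{\chi^2(r,n\boldsymbol h_n'\Psi_e^{-1}\boldsymbol h_n)\le x\}\right|\to0.$$

Since the sequence is arbitrary, both tests have asymptotic size $\alpha$ uniformly over $\Omega(B)$.

### 4.3 A bound for all tests

Fix a sequence of null points $(\theta^*,\boldsymbol a^*)\in\Omega(B/2)$, and let $\Psi_H^*$ be the value of $\Psi_H$ there. Define a shrinking neighbourhood and a set of local alternatives by

$$\mathcal U_n=\{(\theta,\boldsymbol a):\|\theta-\theta^*\|\le n^{-1/3},\ \max_i|a_i-a_i^*|\le\tau_n^{-1/2}\},$$

$$\mathcal A_n(\nu)=\{(\theta,\boldsymbol a)\in\mathcal U_n:n(\mathbf C\beta-\boldsymbol t)'(\Psi_H^*)^{-1}(\mathbf C\beta-\boldsymbol t)=\nu\}.$$

**Theorem 3.** *There is a constant $c_0=c_0(B,d)>0$ with the following property. Suppose that* (B1) *holds and $T\le c_0\tau_n$. Let $\varphi_n$ be any tests, possibly randomized, such that $\limsup_n\sup_{\mathcal U_n\cap\mathrm H_0}\mathrm E\varphi_n\le\alpha$. Then for every $\nu>0$,*

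$$\limsup_n\inf_{\mathcal A_n(\nu)}\mathrm E\varphi_n\le\Pi(\nu).$$

The tests in Theorem 3 may depend on $(\theta^*,\boldsymbol a^*)$, so the bound holds even if every intercept is known up to $o(1)$. By Theorem 2, $\mathcal T_H$ attains the bound whenever $T\to\infty$. The attainable variance therefore changes from $\Psi_H$ to $\Psi_F$ as $T$ passes from $c_0\tau_n$ to $C_0\tau_n$.

## 5. A Two-Arm Trial

Let $d=1$ and let $T$ be even. In each stratum, set $x_{ij}=1$ for half of the observations and $x_{ij}=-1$ for the rest. We test $\mathrm H_0:\beta=t$. At $\beta=t$, $\sigma=1$ and $\boldsymbol a=0$, the variances do not depend on $N$ or $T$. We show in Section S.1 that, as $t\to0$,

$$\Psi_F^{-1}=\frac12+\frac1\pi+O(t^2),\qquad \Psi_F^{-1}-\Psi_H^{-1}=\frac{4(\pi-2)^2}{\pi^2(\pi+1)(\pi-3)}\,t^2+O(t^4).\tag{5.1}$$

The last coefficient is about $0.90$.

Call a sequence of tests *Fisher efficient* if $\mathrm E\varphi_n-\Pi\{n(\beta-t)^2/\Psi_F\}\to0$ along every sequence in $\Omega(B)$ with $\beta-t=O(n^{-1/2})$. This is the size and power conclusion of Corollary 1 in Jacobson and Zou (2025).

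**Corollary 1.** *In the two-arm trial, let $t$ lie outside a certain discrete subset of $\mathbb R$, and let $B\ge2\max(1,|t|)$.*

- *If $N\le C_0^{-1}n(\log\log n/\log n)^{1/3}$, then a Fisher efficient test exists.*
- *If $N\ge c_0^{-1}n(\log\log n/\log n)^{1/3}$, then no Fisher efficient test exists.*

*When $N$ is a power of two, the design can be coded with $m=N+1$ unpenalized coefficients and no penalized ones so that conditions* (A1)–(A5) *of Jacobson and Zou (2025) hold. Hence their growth condition cannot be relaxed to $s+m=o(n)$, whatever test is used.*

## 6. Concluding Remarks

For bounded, equally stratified Gaussian Tobit designs, the Fisher power is attainable up to dimension of order $n(\log\log n/\log n)^{1/3}$, and in general no further. Beyond this order, if the stratum size diverges, root-$n$ testing remains possible and the exact loss is described by $\Psi_H$.

We have not determined what happens for $c_0\tau_n<T<C_0\tau_n$. Our upper bound covers stratified designs only, and other designs may fail earlier. Finally, $\mathcal T_F$ is built to prove attainability, and we make no claim about its performance at moderate $T$.

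## Supplementary Material

### S.1 Proofs

We use the following standardization within a stratum. Choose a constant $A\ge1$ such that $|x_{ij}'\beta|/\sigma\le A/2$ and $|a_i|/\sigma\le A/2$ on $\Omega(2B)$. For a given $\theta$, put

$$z_j=(y_{ij}^*-x_{ij}'\beta)/\sigma\mp A/2.\tag{S.1}$$

The $z_j$ are independent $N(a,1)$ variables, with $a=a_i/\sigma\mp A/2\in[-A,A]$. Observing $y_{ij}$ is equivalent to observing $\max(z_j,c_j)$ for a known $c_j$. The upper sign gives $c_j\in[-A,0]$, so that $z_j^+=\max(z_j,0)$ is observable. The lower sign gives $c_j\in[0,A]$.

**Proof of Theorem 1.** (a) Cover the range of the predictors by $O(\delta^{-d})$ cells of diameter $\delta=T^{-1/(d+1)}$. List the observations of the stratum cell by cell, and assign them alternately to two halves. The average of any bounded Lipschitz function of $x_{ij}$ over either half then differs from its stratum average by $O(\delta)$.

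Use the upper sign in (S.1), and fix a half $\mathcal H$. For a trial value $b\in\mathbb R$ of $a$, form the analogue of $S_i^e$ using only $\mathcal H$, with the projection also computed on $\mathcal H$. Each coordinate has the form $\sum_{j\in\mathcal H}q_j(z_j,b)$, where $q_j$ is an observable linear combination of scores.

Each $q_j(\cdot,b)$ has mean zero under $b$. Differentiating this identity, and using orthogonality to the score for $a$, gives $\sum_j\mathrm E_b\partial_bq_j(z_j,b)=0$. Thus Lemma 4 applies.

When $e=H$, (3.1) gives $\mathrm E_b(q_j\ell_{ij}^\lambda)=-q_j(c_j,b)$. Orthogonality to the score for $\lambda$ therefore means that $\sum_jq_j(c_j,b)=0$ for all $b$. We may replace $q_j(z,b)$ by $q_j(z,b)-q_j(c_j,b)$ without changing the sum. The new functions vanish for $z\le-A$, so the exactly unbiased case of Lemma 4 applies.

Let $\psi_i^e(\theta)$ be the sum of the statistics that Lemma 4 gives for the two halves, coordinate by coordinate. The claims about the mean follow. By Lemma 1 and the choice of the halves, the projection coefficients for each half differ from those for the whole stratum by $O(\delta)$. Hence $\|\psi_i^e-S_i^e\|_4\le C+C\delta T^{1/2}$.

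(b) Use the lower sign in (S.1), and apply Lemma 5 with $R=\max(C_1,B)T$. Its conclusion fails for $\psi$, so $|\mathrm E\psi|>R^{-C_2TR^2}$ at one of its nodes. On the original scale, each node is within $\sigma/R\le1$ of $a_i$. ∎

**Proof of Theorem 2.** Choose $C_0$ so that $T\ge C_0\tau_n$ makes the bias in Theorem 1(a) at most $n^{-1}$ for large $n$. The strata are independent, so in both cases

$$n^{-1/2}\sum_i\{\psi_i^e(\theta)-S_i^e(\theta)\}=o_p(1),\qquad n^{-1}\sum_i\psi_i^e(\theta)\psi_i^e(\theta)'=I_e+o_p(1)\tag{S.2}$$

along every sequence of true parameters in $\Omega(2B)$. The first statement follows by bounding the mean and variance. The second uses the bounded fourth moments of $\psi_i^e/T^{1/2}$ and $N\to\infty$.

Let $\theta_n=\theta+O(n^{-1/2})$ be deterministic. The laws at $(\theta_n,\boldsymbol a)$ and $(\theta,\boldsymbol a)$ are mutually contiguous, because the uncensored Gaussian laws are. So (S.2), evaluated at $\theta_n$, also holds under $(\theta,\boldsymbol a)$.

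Differentiating $\mathrm E_\theta S_i^e(\theta)=0$ gives $\mathrm E\,\partial_\theta S_i^e=-\mathrm E(S_i^eS_i^{e\prime})$. A Taylor expansion, justified by Lemma 1, now yields

$$n^{-1/2}\sum_i\psi_i^e(\theta_n)=n^{-1/2}\sum_iS_i^e(\theta)-I_e\sqrt n(\theta_n-\theta)+o_p(1).$$

With probability arbitrarily close to one, $\tilde\theta$ is among a bounded number of grid points within $O(n^{-1/2})$ of $\theta$. We may therefore substitute $\tilde\theta$ for $\theta_n$. This gives $\hat I_e=I_e+o_p(1)$ and

$$\sqrt n(\hat\theta_e-\theta)=I_e^{-1}n^{-1/2}\sum_iS_i^e+o_p(1).$$

Apply Lyapunov's theorem along subsequences on which $I_e$ and $\sqrt n\boldsymbol h_n$ converge. The limiting distribution function of $\mathcal T_e$ is continuous, so the convergence is uniform in $x$. ∎

**Proof of Theorem 3.** Scores and norms are taken at $(\theta^*,\boldsymbol a^*)$. Let $P_i^*$ be the law of stratum $i$ at that point. With $C_1\ge1$ and $C_2$ from Lemma 5, put $R=\epsilon_0\tau_n$ and $c_0=\epsilon_0/C_1$, where $C_2\epsilon_0^3\le1/10$. For large $n$,

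$$R\ge C_1T,\qquad R^{C_2TR^2}\le n^{1/10},\qquad e^{CT}=n^{o(1)}.$$

*Step 1: imitating the hurdle score.* Use the lower sign in (S.1). Let $a_{i0},\dots,a_{iD}$ be the nodes of Lemma 5 on the original scale. Then $D=n^{o(1)}$ and $|a_{il}-a_i^*|\le B/R$. Let $r_{il}$ be the likelihood ratio of $(\theta^*,a_{il})$ with respect to $P_i^*$.

We claim that $\ell_i^\lambda$ is within $L^2$ distance $e^{-R/32}$ of the compact convex set

$$\Big\{\sum_l\gamma_lr_{il}:\sum_l|\gamma_l|\le R^{C_2TR^2}\|\ell_i^\lambda\|_2\Big\}.$$

Otherwise, separation in $L^2$ gives a $\psi$ of norm one such that

$$\mathrm E(\psi\ell_i^\lambda)>R^{C_2TR^2}\|\ell_i^\lambda\|_2\max_l|\mathrm E(\psi r_{il})|+e^{-R/32}.$$

The left side is at most $\|\ell_i^\lambda\|_2$. Hence $\max_l|\mathrm E(\psi r_{il})|\le R^{-C_2TR^2}$, and Lemma 5 is contradicted.

The same argument applies to $\sigma^*\ell_i^a$. Both scores have mean zero, so replacing $r_{il}$ by $r_{il}-1$ can only improve the approximations. Moreover, $S_i^H-\ell_i^\theta$ is a combination of these two scores with bounded coefficients. Thus there are vectors $\gamma_{il}\in\mathbb R^{d+1}$ such that

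$$\sum_l\|\gamma_{il}\|\le n^{1/8},\qquad \max_i\Big\|\ell_i^\theta+\sum_l\gamma_{il}(r_{il}-1)-S_i^H\Big\|_2\to0.\tag{S.3}$$

*Step 2: the priors.* For bounded $h\in\mathbb R^{d+1}$, set $\theta=\theta^*+h/\sqrt n$. Independently over $i$, let $a_i=a_{il}$ with probability

$$\pi_{il}(h)=n^{-1/4}+h'\gamma_{il}/\sqrt n,$$

and let $a_i=a_i^*$ with the remaining probability. For large $n$, the $\pi_{il}(h)$ are positive and their sum over $l$ is $n^{-1/4+o(1)}$. The prior is supported in $\mathcal U_n$. Let $Q_h$ be the resulting law of the data, and let $g_{ih}$ be the density of stratum $i$ with respect to $P_i^*$.

Let $r_{il}^h$ and $r_{i*}^h$ be the likelihood ratios of $(\theta,a_{il})$ and $(\theta,a_i^*)$. Then

$$g_{ih}-g_{i0}=(r_{i*}^h-1)+\frac{h'}{\sqrt n}\sum_l\gamma_{il}(r_{il}-1)+\sum_l\pi_{il}(h)\{(r_{il}^h-r_{il})-(r_{i*}^h-1)\}.$$

Each likelihood ratio is a product of $T$ independent factors. For $\theta$ near $\theta^*$, the ratio and its first two derivatives in $\theta$ therefore have $L^2$ norm at most $e^{CT}$. Taylor's formula and (S.3) give, uniformly in $i$,

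$$\|\sqrt n(g_{ih}-g_{i0})-h'S_i^H\|_2\to0,\qquad \|g_{i0}-1\|_2\to0,\qquad g_{i0}\ge1/2.\tag{S.4}$$

*Step 3: the limit experiment.* Put $\xi_{ih}=g_{ih}/g_{i0}-1$. Under $Q_0$, these variables are independent over $i$ and have mean zero. By (S.4),

$$(Ng_{i0})^{1/2}\xi_{ih}=h'S_i^H/\sqrt T+o(1)\quad\text{in }L^2(P_i^*),$$

and the leading term has bounded fourth moments. It follows that the $\xi_{ih}$ satisfy Lindeberg's condition under $Q_0$, and that $\sum_i\mathrm E_{Q_0}\xi_{ih}\xi_{i\tilde h}=h'I_H\tilde h+o(1)$. Expanding the logarithm,

$$\log\frac{dQ_h}{dQ_0}=\sum_i\xi_{ih}-\frac12h'I_Hh+o_p(1),$$

and the sums are jointly asymptotically normal.

For $u\in\mathbb R^r$, take $h=I_H^{-1}\widetilde{\mathbf C}'(\Psi_H^*)^{-1/2}u$. Then $h'I_Hh=\|u\|^2$ and $\widetilde{\mathbf C}h=(\Psi_H^*)^{1/2}u$. The experiments indexed by $u$ converge to the experiment $Z\sim N(u,\mathbf I_r)$. The prior is supported in $\mathcal U_n\cap\mathrm H_0$ when $u=0$, and in $\mathcal A_n(\nu)$ when $\|u\|^2=\nu$.

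Let $p_0$ be the upper limit in the theorem. Pass to a subsequence that attains it and along which the powers converge at $u=0$ and on a countable dense subset of the sphere $\|u\|^2=\nu$. When experiments converge to a dominated experiment, a pointwise limit of power functions is a power function in the limit (van der Vaart, 1998, Theorem 15.1). So some level-$\alpha$ test based on $Z$ has power at least $p_0$ on the dense subset, and by continuity on the whole sphere.

The likelihood ratio of the uniform mixture on the sphere increases with $\|Z\|$. The Neyman–Pearson lemma therefore gives $p_0\le\Pi(\nu)$. ∎

**Proof of (5.1) and Corollary 1.** Let $\sigma=1$, and let $G(z)$ be the Gram matrix of the scores for $(a,\sigma,\lambda)$ from one observation with latent mean $-z$. With $g=\phi/\Phi$, its first row is

$$\big(\Phi(-z)+z\phi(z)+\phi(z)g(z),\quad (z^2+1)\phi(z)+z\phi(z)g(z),\quad g(z)\big).$$

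Put $f=\phi(0)$. The derivative of this row at zero is $(-4f^3,2f^2,-4f^2)$, and

$$G(0)=\begin{pmatrix}\frac12+2f^2&f&2f\\ f&1&0\\ 2f&0&1\end{pmatrix}.$$

The score for $\beta$ is $x_{ij}\ell_{ij}^a$. Averaged over the two arms, its covariances with the three scores are $t(4f^3,-2f^2,4f^2)+O(t^3)$. The averaged Gram matrix is $G(0)+O(t^2)$.

At $t=0$, the regression of the $\lambda$ score on the other two has coefficients $(2f,-2f^2)/(\frac12+f^2)$. Since $f^2=1/(2\pi)$, the residual has variance $(\pi-3)/(\pi+1)+O(t^2)$. Its covariance with the score for $\beta$ is

$$\frac{2(\pi-2)}{\pi(\pi+1)}\,t+O(t^3).$$

The difference $\Psi_F^{-1}-\Psi_H^{-1}$ is the squared covariance divided by the residual variance. This proves (5.1). The difference is real analytic in $t$, so its zeros form a discrete set.

The first claim of the corollary follows from Theorem 2. For the second, take $\theta^*=(t,1)'$ and $\boldsymbol a^*=0$. A Fisher efficient test would satisfy the size condition of Theorem 3. Its power on $\mathcal A_n(\nu)$ would tend uniformly to $\Pi(\nu\Psi_H/\Psi_F)>\Pi(\nu)$, a contradiction.

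For the last claim, code the strata by the columns of an $N\times N$ Hadamard matrix whose first column is constant. The full design matrix $\mathbf X$ then has entries $\pm1$, and $\mathbf X'\mathbf X=n\mathbf I$. Leave all coefficients unpenalized, so that the conditions on penalized coordinates are void. The latent means are bounded, and (A1), (A4) and (A5) follow.

The matrix $\mathbf H$ in (A3) lies, at every parameter value, between $[\mathbf X,-\mathbf y]'[\mathbf X,-\mathbf y]$ and the same product over the uncensored rows. The former has norm at most $n+\|\mathbf y\|^2$. The latter has expectation at least $cn\mathbf I$, since $\mathrm E\{1(y>0)(u-vy)^2\}\ge c(u^2+v^2)$. Finally, $\operatorname{diag}|\mathbf X_{(j)}|=\mathbf I$ for every column. Thus (A3) holds. By the delta method, the noncentrality parameter of Jacobson and Zou is $n(\beta-t)^2/\Psi_F+o(1)$. ∎

### S.2 Supporting Lemmas

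**Lemma 1.** *Under* (B1) *and* (B2), *the eigenvalues of $I_F$, $I_H$ and the Gram matrix of $(\ell_{ij}^a,\ell_{ij}^\lambda)$ lie in $[c,C]$. The scores, and their derivatives of any fixed order in the parameters and predictors, are bounded by $C(1+y_{ij}^2)$. The projection coefficients, computed on any nonempty subset of a stratum, are bounded and have bounded derivatives in the parameters.*

*Proof.* On $\{y_{ij}>0\}$, the scores for $(\beta,\sigma,a,\lambda)$ are $x_{ij}\varepsilon_{ij}/\sigma$, $(\varepsilon_{ij}^2-1)/\sigma$, $\varepsilon_{ij}/\sigma$ and $1$. On $\{y_{ij}=0\}$, they are smooth functions of arguments in a compact set. This gives the upper bounds.

The functions $1$, $\varepsilon$ and $\varepsilon^2-1$ are linearly independent on $\{\varepsilon>A\}$, where there is no censoring. So the combination of scores with coefficients $(h_\beta,h_\sigma,h_a,h_\lambda)$ has second moment at least

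$$c\{(h_\beta'x_{ij}+h_a)^2+h_\sigma^2+h_\lambda^2\}.$$

This bounds the Gram matrix from below, and the claims about the projection coefficients follow. For $I_H\preceq I_F$, sum over $j$, minimize over $(h_a,h_\lambda)$ in each stratum, and use (B1). ∎

Let $\rho_k$ be the $k$-fold convolution of $\phi(z)1(z>0)$, and put $\hat a_k=-\rho_k'/\rho_k$. Let $M(a)$ be the mean of a $N(a,1)$ variable conditioned to be positive. It is a smooth bijection from $\mathbb R$ to $(0,\infty)$ with positive derivative.

**Lemma 2.** *For large $k$, we have $\hat a_k(s)\le s/k$ for all $s>0$. For $s/k$ in a compact subset of $(0,\infty)$, with constants depending on that set,*

$$\rho_k(s)\ge e^{-Ck},\qquad |\hat a_k(s)-M^{-1}(s/k)|\le Ck^{-1/2},\qquad |\hat a_k'(s)|\le C/k.$$

*Proof.* The function $\rho_k(s)$ is the $N(0,k)$ density multiplied by $P\{\min_{j\le k}(\varepsilon_j-\bar\varepsilon)>-s/k\}$. The second factor increases with $s$, which gives the first claim.

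Let $Z(a)=\int_0^\infty\phi(z)e^{az}dz$. A sum of $k$ independent $N(a,1)$ variables, each conditioned to be positive, has density $p_a(s)=\rho_k(s)e^{as}Z(a)^{-k}$.

For $a$ in a compact set, the characteristic function of one summand has modulus at most $(1+c\xi^2)^{-1/2}$. Indeed, the modulus is at most $1-c\xi^2$ near zero, is below one elsewhere, and is $O(1/|\xi|)$ at infinity. Fourier inversion gives $|p_a^{(l)}|\le Ck^{-(l+1)/2}$ for $l\le2$. With dominated convergence, it also gives $p_a\{kM(a)\}\ge ck^{-1/2}$.

Now use $\hat a_k=a-p_a'/p_a$ and $\hat a_k'=-(\log p_a)''$ at $a=M^{-1}(s/k)$. ∎

The next lemma produces the cubic exponent. Its essential feature is that the coefficient bound does not depend on $J$.

**Lemma 3.** *Let $f$ be entire and real on $\mathbb R$, with $|f(a)|\le e^{\kappa|a|^2}$ for some $\kappa>0$. There is $C=C(\kappa,A)$ such that, for all integers $J,R\ge C$, there are real polynomials $P_l(a)=\sum_{p<2R^2}c_{lp}a^p$, $|l|\le J$, satisfying*

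$$\sum_p|c_{lp}|(2R)^p\le e^{CR^2},\qquad \sup_{|a|\le A}\Big|f(a)-\sum_{|l|\le J}e^{-la^2/2}P_l(a)\Big|\le R^{-2JR^2}.$$

*Proof.* Put $w=-a^2/2$ and write $f(a)=f_0(w)+af_1(w)$. Each $f_i$ is entire and bounded by $Ce^{2\kappa|w|}$. Cauchy's estimates give $|f_i^{(p)}(0)|\le C(2e\kappa)^p$. Fix a half-integer $r_0>4e\kappa$. Then

$$f_i(w)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=r_0}e^{\zeta w}\sum_{p\ge0}f_i^{(p)}(0)\zeta^{-p-1}\,d\zeta,\tag{S.5}$$

and the series is bounded on the contour. It therefore suffices to approximate $e^{\zeta w}$ for $|\zeta|=r_0$.

Let $\Lambda(\zeta)=\prod_{|l|\le J}(\zeta-l)$. By the residue theorem,

$$e^{\zeta w}=\frac1{2\pi\mathrm i}\Big(\oint_{|\xi|=JR^2}-\sum_{|l|\le J}\oint_{|\xi-l|=1/4}\Big)\Big\{\frac{\Lambda(\zeta)}{\Lambda(\xi)}\Big\}^{R^2}\frac{e^{\xi w}}{\xi-\zeta}\,d\xi.\tag{S.6}$$

We have $|\Lambda(\zeta)|\le r_0(J!)^2\prod_{l\ge1}(1+r_0^2/l^2)\le C(J!)^2$. On the small circles, $|\xi-\zeta|\ge1/4$, and the product formula for the sine gives

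$$|\Lambda(\xi)|=\frac{(J!)^2|\sin\pi\xi|}{\pi\prod_{p>J}|1-\xi^2/p^2|}\ge c(J!)^2.$$

For the last inequality, write $\xi=u+\mathrm iv$, where $|u|\le J+1/4$ and $|v|\le1/4$. For $p>J$,

$$|p^2-\xi^2|^2=(p^2+v^2)^2-u^2(2p^2-u^2-2v^2)\le(p^2+v^2)^2,$$

so the infinite product is bounded.

On the circle around $l$, expand $e^{\xi w}=e^{lw}\sum_p(\xi-l)^pw^p/p!$. The terms with $p\ge R^2$ integrate to zero. The integral is thus $e^{lw}$ times a polynomial in $w$ of degree less than $R^2$, whose $p$th coefficient has modulus at most $C^{R^2}/p!$.

Insert these polynomials in (S.5), recombine $f_0$ and $f_1$, and take real parts of the coefficients. This gives polynomials $P_l$ of degree less than $2R^2$ with

$$\sum_p|c_{lp}|(2R)^p\le C^{R^2}(1+2R)e^{2R^2}.$$

On the large circle, $|\Lambda(\xi)|\ge(JR^2/2)^{2J+1}$. For $|a|\le A$, its contribution to (S.6) is at most

$$C\{C(2/R^2)^{2J+1}\}^{R^2}e^{JR^2A^2/2}\le(C/R^2)^{2JR^2}.$$

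This gives the error bound when $R$ is large. ∎

**Lemma 4.** *Let $z_1,\dots,z_T$ be independent $N(a,1)$ variables, and let $\mathcal H\subset\{1,\dots,T\}$ have size $T_1\in[T/3,2T/3]$. For $j\in\mathcal H$, let $q_j(z,b)$ and its first two derivatives in $b$ be bounded by $C(1+z^2)$, locally uniformly in $b\in\mathbb R$. Suppose that, for all $b$,*

$$\sum_{j\in\mathcal H}\mathrm E_bq_j(z_j,b)=\sum_{j\in\mathcal H}\mathrm E_b\partial_bq_j(z_j,b)=0.\tag{S.7}$$

*For large $T$, there is a statistic $\xi$, depending only on $z_1^+,\dots,z_T^+$ and the functions $q_j(z_j,\cdot)$, such that for $|a|\le A$,*

$$\Big\|\xi-\sum_{j\in\mathcal H}q_j(z_j,a)\Big\|_4\le C,\qquad |\mathrm E_a\xi|\le e^{-cT^3\log T}.$$

*If every $q_j(z,b)$ vanishes for $z\le-A$, then we can arrange that $\mathrm E_a\xi=0$.*

*Proof.* Put $\chi(z)=1(z>0)$ in the last case, and $\chi\equiv1$ otherwise. Steps 1–3 give a statistic with bias of order $e^{-cT^2}$. Step 4 reduces this bias further.

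*Step 1: a first statistic.* Let $T_0=T-T_1$ and $k=\lfloor\Phi(-A)T/8\rfloor$, and write $\rho=\rho_k$ and $\hat a=\hat a_k$. Let $\mathcal E$ be the event that at least $k$ of the observations outside $\mathcal H$ are positive. On $\mathcal E$, let $\Sigma$ be the sum of the first $k$ positive ones. Summing over the number of nonpositive observations that precede the $k$th positive one gives

$$\mathrm E_a\{h(\Sigma)1_{\mathcal E}\}=\omega(a)e^{-ka^2/2}\int_0^\infty h(s)\rho(s)e^{as}ds,\qquad \omega(a)=\sum_{p=0}^{T_0-k}\binom{k-1+p}{p}\Phi(-a)^p.\tag{S.8}$$

Set $b_1=M(-A)/4$, $b_2=4M(A)$ and $\mathcal I=[b_1k,b_2k]$. Let $R=\lfloor\epsilon k\rfloor$, where the constant $\epsilon\le\min(b_1/4,1/2)$ is chosen in Step 4.

Let $W$ be the density of a sum of $2R^2$ independent uniform variables on $[-1/(2R),1/(2R)]$. It is supported on $[-R,R]$. For real $b$, and for weak derivatives of order $p<2R^2$,

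$$1\le\widehat W(b):=\int e^{bv}W(v)dv\le e^{b^2/4},\qquad \|W^{(p)}\|_\infty\le R(2R)^p.\tag{S.9}$$

Let $Q(b)$, $\bar q(u,b)$ and $\bar\chi$ be the averages over $j\in\mathcal H$ of $q_j(z_j,b)$, $q_j(u,b)$ and $\chi(z_j)$. Define

$$\Gamma(u,b)=\frac{Q(b)\chi(u)-\bar\chi\,\bar q(u,b)}{\widehat W(b)\int\chi(z)\phi(z)e^{bz}dz},$$

$$K(s)=\iint_{u\ge-b_1k/2,\ s-u-v\in\mathcal I}\Gamma\{u,\hat a(s-u-v)\}\,\rho(s-u-v)\,\phi(u)W(v)\,du\,dv.$$

The function $K$ vanishes for $s<b_1k/4$. Our first statistic is $\xi_0=1_{\mathcal E}K(\Sigma)/\rho(\Sigma)$.

*Step 2: its size.* Put $Y=1+T_1^{-1}\sum_{j\in\mathcal H}z_j^2$. For $b$ in a compact set, $|\Gamma|+|\partial_b\Gamma|\le C(1+u^2)Y$. If $s\ge b_1k/4$ and $s-\eta\in\mathcal I$, Lemma 2 gives

$$\frac{\rho(s-\eta)}{\rho(s)}=\exp\int_{s-\eta}^s\hat a\le\exp(C|\eta|+\eta^2/k).$$

Under $\phi(u)W(v)$, the variable $\eta=u+v$ is sub-Gaussian uniformly in $R$. Hence $|\xi_0|\le CY$.

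Now let $s\in\mathcal I_0=[2b_1k,b_2k/2]$ and $b=\hat a(s)$. For $s-\eta\in\mathcal I$, Lemma 2 gives

$$\hat a(s-\eta)=b+O(|\eta|/k),\qquad \rho(s-\eta)/\rho(s)=\exp\{b\eta+O(\eta^2/k)\}.$$

The region excluded from the integral defining $K(s)$ is contained in $\{|u|\ge b_1k/2\}$. Therefore

$$\frac{K(s)}{\rho(s)}=\iint\Gamma(u,b)e^{b(u+v)}\phi(u)W(v)\,du\,dv+O(Y/k)=Q(b)+O(Y/k).$$

The last equality uses the first condition in (S.7).

The event $\mathcal G=\mathcal E\cap\{\Sigma\in\mathcal I_0\}$ has probability at least $1-Ce^{-cT}$. By Lemma 2, $\{\hat a(\Sigma)-a\}1_{\mathcal G}$ is $O(T^{-1/2})$ in every fixed $L^p$. By the second condition in (S.7), so is $Q'(a)$. Also, $|Q''|\le CY$ on compact sets. Taylor's formula and Hölder's inequality give

$$\|\xi_0-Q(a)\|_4\le C/T.\tag{S.10}$$

*Step 3: its mean.* Both terms in the numerator of $\Gamma$ have the same expected integral against $\phi(u)e^{au}$, namely $e^{a^2/2}\mathrm E_aQ(b)\,\mathrm E_a\bar\chi$. Thus, for all $a$ and $b$,

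$$\int_{\mathbb R}\mathrm E_a\Gamma(u,b)\,\phi(u)e^{au}du=0.$$

The function $K$ is independent of the observations outside $\mathcal H$ and is supported in $(0,\infty)$. So (S.8) and Fubini's theorem give

$$\mathrm E_a\xi_0=-\omega(a)e^{-ka^2/2+ka}\,\widehat W(a)f(a),\tag{S.11}$$

where

$$f(a)=\int_{\mathcal I}\int_{u<-b_1k/2}\mathrm E_a\Gamma\{u,\hat a(s)\}\,\rho(s)\phi(u)e^{a(s+u-k)}\,du\,ds.$$

If the $q_j$ vanish for $z\le-A$, then $f=0$ for large $T$, and we take $\xi=T_1\xi_0$.

Otherwise, $f$ extends to an entire function. For complex $a$ and $s\in\mathcal I$,

$$|\mathrm E_a\Gamma\{u,\hat a(s)\}|\le C(1+u^2)e^{|a|^2},\qquad |au|\le\frac{u^2}8+2|a|^2,\qquad |a(s-k)|\le\frac{b_1^2k^2}{32}+C|a|^2.$$

In addition, $\int\rho\le1$ and $\int_{u<-b_1k/2}(1+u^2)e^{-3u^2/8}du\le Ce^{-b_1^2k^2/16}$. Hence

$$|f(a)|\le Ce^{-b_1^2k^2/32}e^{\kappa|a|^2},$$

where $C$ and $\kappa$ do not depend on $\epsilon$.

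*Step 4: the correction.* Apply Lemma 3 with $J=\lfloor k/2\rfloor$ to a suitable multiple of $f$. We obtain polynomials $P_l$ that approximate $f$ with error at most $R^{-2JR^2}$ and satisfy

$$\sum_p|c_{lp}|(2R)^p\le Ce^{CR^2-b_1^2k^2/32}.$$

Put $W_l(s)=\sum_pc_{lp}(-1)^pW^{(p)}(s-k)$. This function is supported in $[k/2,3k/2]$, and $\int W_l(s)e^{as}ds=e^{ka}\widehat W(a)P_l(a)$. Define

$$\Delta_l=1(z_1,\dots,z_{k+l}>0)\frac{W_l(z_1+\dots+z_{k+l})}{\rho_{k+l}(z_1+\dots+z_{k+l})},$$

$$\hat\omega=\sum_{p=0}^{T_0-k}\binom{k-1+p}{p}1(z_j\le0\text{ for all }j>T-p).$$

Then $\mathrm E_a\Delta_l=e^{-(k+l)a^2/2+ka}\widehat W(a)P_l(a)$ and $\mathrm E_a\hat\omega=\omega(a)$. Since $T_0+J\le T$, the variable $\hat\omega$ is independent of the $\Delta_l$.

Let $\Delta=\hat\omega\sum_{|l|\le J}\Delta_l$. By (S.9), Lemma 2 and the bound $\hat\omega\le2^T$,

$$|\Delta|\le\exp(CT+CR^2-b_1^2k^2/32).$$

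Choose $\epsilon$ so small that this is at most $e^{-cT^2}$ for large $T$. Set $\xi=T_1(\xi_0+\Delta)$. The $L^4$ bound follows from (S.10). By (S.11),

$$|\mathrm E_a\xi|\le e^{CT}\Big|f(a)-\sum_le^{-la^2/2}P_l(a)\Big|\le e^{CT}R^{-2JR^2}\le e^{-cT^3\log T}.\qquad∎$$

**Lemma 5.** *Suppose that we observe $\max(z_j,c_j)$ for $j\le T$, where $c_j\in[0,A]$ and the $z_j$ are independent $N(a,1)$ variables. Fix $a^*\in[-A,A]$, and let $\ell^a$ and $\ell^\lambda$ be the total scores at $a^*$. There are constants $C_1\ge1$ and $C_2$ with the following property.*

*For every $R\ge C_1T$, there are nodes $a_0,\dots,a_D$ within $1/R$ of $a^*$, with $D\le CTR^2$, such that any statistic $\psi$ with*

$$\mathrm E_{a^*}\psi^2\le1,\qquad \max_l|\mathrm E_{a_l}\psi|\le R^{-C_2TR^2}$$

*satisfies $|\mathrm E_{a^*}(\psi\ell^a)|\le e^{-R/32}$ and $|\mathrm E_{a^*}(\psi\ell^\lambda)|\le e^{-R/32}$.*

*Proof.* We take $C_1\ge A+1$.

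*Step 1: the form of the mean.* In the hurdle model, observation $j$ has law $\delta_{c_j}+\lambda e^{-a^2/2}m_{j,a}$, where $\delta_z$ is a point mass and

$$m_{j,a}=\int_{c_j}^\infty(\delta_z-\delta_{c_j})\phi(z)e^{az}dz.$$

For complex $a$ and $z\ge0$, we have $|e^{az}|\le e^{z(\operatorname{Re}a)_+}$. So $\delta_{c_j}$ and $m_{j,a}$ have densities, with respect to the Tobit law at $a^*$, whose $L^2$ norms are at most $\exp[C\{1+(\operatorname{Re}a)_+^2\}]$. Expanding the product over $j$ and applying the Cauchy–Schwarz inequality gives entire functions $L_k$ such that

$$\mathrm E_{a,\lambda}\psi=\sum_{k=0}^T\lambda^ke^{-ka^2/2}L_k(a),\qquad \sum_k|L_k(a)|\le e^{CT\{1+(\operatorname{Re}a)_+^2\}}.\tag{S.12}$$

Write $b(a)=\mathrm E_{a,1}\psi$. Then $|b(a)|\le e^{CT(1+|a|^2)}$ on $\mathbb C$.

*Step 2: the mean is small on a large disc.* Let $D=\lceil C_3TR^2\rceil$, and take equally spaced nodes from $a^*-1/R$ to $a^*+1/R$. For $|a|\le R$, we have $|a-a_l|\le2R$. The absolute values of the Lagrange basis polynomials therefore sum to at most

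$$\sum_{l=0}^D\frac{(2R)^D(RD/2)^D}{l!(D-l)!}\le(2eR^2)^D.$$

The contour formula for the interpolation error, taken on $|\xi|=7R$, bounds that error by $2\cdot3^{-D}e^{CTR^2}$. Choosing first $C_3$ and then $C_2$ large gives

$$|b(a)|\le e^{-TR^2}\qquad\text{for }|a|\le R.\tag{S.13}$$

Cauchy's estimate now proves the claim for $\mathrm E_{a^*}(\psi\ell^a)=b'(a^*)$.

*Step 3: separating the powers of $\lambda$.* For $0\le l\le T$, define

$$F_l(a)=e^{(l+1/2)a^2/2}\sum_{k\le l}e^{-ka^2/2}L_k(a)$$

on $\mathcal D=\{|a|\le R,\ \operatorname{Re}a\le A+1\}$. We claim that

$$|F_l(a)|\le e^{CT-|\operatorname{Re}(a^2)|/4}\qquad\text{on }\mathcal D.\tag{S.14}$$

If $\operatorname{Re}(a^2)\le0$, this follows from (S.12), because $l+1/2-k\ge1/2$ in every term. If $\operatorname{Re}(a^2)>0$, write the partial sum as $b(a)$ minus the terms with $k>l$. In those terms $l+1/2-k\le-1/2$. The term involving $b$ is controlled by (S.13), since $(l+1)R^2/2\le TR^2$.

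Now put

$$H(a)=\frac{a^4}{8R^2}+\frac{R(A+1-a)}{16}.$$

On the circular part of $\partial\mathcal D$, we have $\operatorname{Re}(a^4)=2\{\operatorname{Re}(a^2)\}^2-R^4$ and $A+1-\operatorname{Re}a\le2R$. On the straight part, the second term of $H$ is purely imaginary and $\operatorname{Re}(a^4)\le\{\operatorname{Re}(a^2)\}^2$. In both cases, $\operatorname{Re}H(a)\le|\operatorname{Re}(a^2)|/4$.

By (S.14) and the maximum principle, $|F_le^H|\le e^{CT}$ on $\mathcal D$. Since $H(a^*)\ge R/16$, every partial sum of the numbers $e^{-ka^{*2}/2}L_k(a^*)$ is at most $e^{CT-R/16}$ in absolute value. Differentiating (S.12) in $\lambda$ gives

$$|\mathrm E_{a^*}(\psi\ell^\lambda)|=\Big|\sum_kke^{-ka^{*2}/2}L_k(a^*)\Big|\le2T^2e^{CT-R/16}.$$

This is at most $e^{-R/32}$ when $C_1$ is large. ∎

The last lemma supplies the initial estimator. It uses pairwise normal moment conditions of the kind studied by Honoré (2024), arranged as in score matching (Hyvärinen, 2007).

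**Lemma 6.** *For $j\ne l$, let $Z_{ijl}=((x_{il}-x_{ij})',\,y_{ij}-y_{il})'$, and let $\boldsymbol e$ be the last coordinate vector of $\mathbb R^{d+1}$. Let $\hat G$ and $\hat g$ be the averages, over all $i$ and $j\ne l$, of*

$$y_{ij}y_{il}Z_{ijl}Z_{ijl}'\qquad\text{and}\qquad 1(y_{ij}y_{il}>0)(y_{il}-y_{ij})Z_{ijl}+2y_{ij}y_{il}\boldsymbol e.$$

*Define $\tilde\theta$ by $(\tilde\beta',1)'/\tilde\sigma^2=\hat G^{-1}\hat g$. Under* (B1), *$\tilde\theta-\theta=O_p(n^{-1/2})$ uniformly over $\Omega(B)$.*

*Proof.* Put $\eta=(\beta',1)'/\sigma^2$. When both responses are positive, $Z_{ijl}'\eta=(\varepsilon_{ij}-\varepsilon_{il})/\sigma$. Gaussian integration by parts, applied to the locally Lipschitz function $y_{ij}y_{il}Z_{ijl}$ of the latent responses, gives $(\mathrm E\hat G)\eta=\mathrm E\hat g$.

The density of $(y_{ij},y_{il})$ is bounded below on $[1,2]^2$. Together with (B1), this gives $\mathrm E\hat G\succeq c\mathbf I$. Each entry of $\hat G$ and $\hat g$ is an average of $NT(T-1)$ terms with bounded variance, and each term is correlated with only $O(T)$ others. The variance of each entry is therefore $O(1/n)$. Hence $\hat G^{-1}\hat g=\eta+O_p(n^{-1/2})$, and the claim follows. ∎

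## References

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. *Econometrica* **80**, 1337–1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint.

Cragg, J. G. (1971). Some statistical models for limited dependent variables with application to the demand for durable goods. *Econometrica* **39**, 829–844.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* **82**, 991–1030.

Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. *SERIEs* **14**, 379–416.

Hahn, J. and Newey, W. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* **72**, 1295–1319.

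Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.

Honoré, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. *Econometrica* **60**, 533–565.

Honoré, B. E. (2024). IV estimation of panel data Tobit models with normal errors. arXiv:2401.04803.

Hyvärinen, A. (2007). Some extensions of score matching. *Computational Statistics & Data Analysis* **51**, 2499–2512.

Jacobson, T. and Zou, H. (2025). Linear hypothesis testing for high dimensional Tobit models. *Statistica Sinica*, doi:10.5705/ss.202023.0118.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Mahler, K. (1932). Zur Approximation der Exponentialfunktion und des Logarithmus, I. *Journal für die reine und angewandte Mathematik* **166**, 118–136.

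Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* **90**, 533–549.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* **14**, 1139–1151.

Shi, C., Song, R., Chen, Z. and Li, R. (2019). Linear hypothesis testing for high dimensional generalized linear models. *Annals of Statistics* **47**, 2671–2703.

Tobin, J. (1958). Estimation of relationships for limited dependent variables. *Econometrica* **26**, 24–36.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

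Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* **83**, 1–13.
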